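# Separable cross validation and the memory cost of asymptotically-optimal bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far a sample can be compressed without losing the asymptotic optimality of least squares cross validation (CV). The setting is density estimation in a fixed dimension $d$, with a Gaussian or Student t$(\nu)$ kernel, $\nu>2$. For diagonal bandwidth matrices, we give a randomized criterion built from $(\log n)^{d+o(1)}$ single sums, accumulated in one pass over the data. Its minimizer is asymptotically optimal for every square-integrable density, even if records are duplicated up to $n^\beta$ times, $\beta<1/2$. For unconstrained matrices and $d\ge2$, no comparable compression exists. Over densities of Sobolev smoothness $\alpha\in[2(d-1)/(d+1),2]$, the exact exponent of $n$ in the memory required by an optimal one-pass selector is
$$\theta=\frac{(d-1)(2-\alpha)}{2+(d+3)\alpha}.$$
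When $\alpha\ge d/2$, the same exponent governs the product of memory and number of passes. A random seed is free of charge in all the bounds.

**Keywords:** Bandwidth Matrix; Cross Validation; Separability; Streaming; Memory Lower Bound.

**JEL Classification:** C14, C55.

## 1 Introduction

Let $x_1,\dots,x_n$ be observations from a square-integrable density $f$ on $\mathbb R^d$. A kernel $K$ and a positive definite bandwidth matrix $H$ give the estimator
$$\hat f_H(x)=\frac1n\sum_{i=1}^nK_H(x-x_i),\qquad K_H(x)=(\det H)^{-1/2}K(H^{-1/2}x).$$
Its integrated squared error is $\mathrm{ISE}(H)=\int(\hat f_H-f)^2$, with mean $M(H)$. We call a selector $\hat H$ *asymptotically optimal* in a class $\mathcal H$ if
$$\mathrm{ISE}(\hat H)\Big/\inf_{H\in\mathcal H}M(H)\xrightarrow{p}1. \tag{1}$$

The attraction of the CV method of Rudemo (1982) and Bowman (1984) is that it achieves this kind of optimality without smoothness. Stone (1984) proved this for bounded densities and diagonal $H$, relative to the smallest ISE. Full matrices can be much more efficient (Wand and Jones, 1993). Duong and Hazelton (2005) study CV for them, and Varet et al. (2019) prove an oracle inequality for a related criterion.

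The drawback is that $H$ sits inside a sum over all pairs of observations. Abadir and Lubrano (2024) proposed to separate the bandwidth from the data, so that a few statistics could be calculated once and the optimization done afterwards. They expand a Student kernel around a zero bandwidth. Their statistics are still double sums, which contain a pilot bandwidth and require the whole sample. They handle matrices by orthonormalizing the data and choosing one scalar, leaving the unconstrained problem aside.

Other shortcuts give up either the compression or the generality. Binning (Silverman, 1982) needs a grid finer than the bandwidth, hence polynomially many counters. Bagged CV (Hall and Robinson, 2009; Barreiro-Ures et al., 2021) rescales subsample bandwidths by a power that presumes a smooth density. The online estimator of Kristan et al. (2011) uses a plug-in rule. The sketches of Coleman and Shrivastava (2020) and Zhang (2026) approximate kernel sums at a given bandwidth.

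We ask how many statistics a separation of bandwidth from data really needs. In the diagonal case, polylogarithmically many single sums suffice for every square-integrable density (Theorem 1). In the unconstrained case, the same method needs $n^{\theta+o(1)}$ sums at smoothness $\alpha\in(0,2]$ (Theorem 2). For $2(d-1)/(d+1)\le\alpha<2$, any one-pass algorithm with a smaller memory exponent fails (Theorem 3): at some fixed density, its ISE exceeds the optimum by a power of $n$ along a subsequence. We know of no earlier upper or lower bound of this kind for bandwidth selection. The proofs are in the Technical appendix.

## 2 Method for separating the bandwidth from the data

Throughout, $K$ is the standard Gaussian or the multivariate Student t$(\nu)$ density with $\nu>2$. The characteristic function of $K_H$ is then
$$\kappa_H(t)=\kappa(t^\top Ht),\qquad \kappa(u)=\mathrm E\,e^{-Vu/2},$$
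where $V=1$ or $V=\nu/\chi^2_\nu$. Since $V$ has a finite mean and finite negative moments of all orders, $\kappa$ is positive and decreasing, and
$$1-\kappa(u)\asymp\min(u,1),\qquad \kappa(u)+|\kappa'(u)|\le C_j(1+u)^{-j}\quad\text{for all }j. \tag{2}$$
Integrals over frequencies are taken with respect to $(2\pi)^{-d}\,\mathrm dt$. We write $\varphi$ and $\varphi_n$ for the true and empirical characteristic functions.

Our upper bounds allow duplicated records. The sample consists of i.i.d. draws $y_1,y_2,\dots$ from $f$, with $y_i$ appearing $n_i$ times, in any order. The $n_i$ are non-random and unknown, and
$$\sum_i n_i=n,\qquad \max_in_i\le n^\beta\quad\text{for a fixed }\beta<1/2. \tag{3}$$
The effective sample size is $N=n^2/\sum_i n_i^2$, which equals $n$ in the i.i.d. case. The criterion to be separated is
$$S(H)=\frac{2K_H(0)}N+\int\gamma_H|\varphi_n|^2,\qquad \gamma_H=\kappa_H^2-2\kappa_H. \tag{4}$$
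For $N=n$ this is the usual Fourier form of CV; see Silverman (1986) and Chiu (1991).

The separation has two steps. We first cut the frequency domain into cells on which $t^\top Ht$ is nearly constant for every admissible $H$. We then measure the energy of $\varphi_n$ in each cell by single sums.

### 2.1 Cells

Put $r=\lceil\log\log n\rceil$. Fix a smooth real function $u$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}u(\cdot-l)^2=1$, and read $u(r\log s)$ as $0$ when $s\le0$. Let $\mathrm{ecc}(H)$ be the square root of the ratio of the largest to the smallest eigenvalue of $H$. A *scale* is a number $\pm e^{l/r}$, with $l$ an integer and $|l|\le2dr\log n+1$.

Each cell has a matrix $A$, a centre $\tau$ and a weight $c$. The two systems below are versions of the tensor wavelet and shearlet partitions (Guo et al., 2006).

*(i) Diagonal $H$.* Let $v(s)=\prod_{a=1}^d u(r\log s_a)$. Take all diagonal matrices $A$ whose diagonal entries are scales, with $\tau=A(1,\dots,1)^\top$ and $c=1$.

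*(ii) All $H$ with $\mathrm{ecc}(H)\le\rho$.* Let $v(s)=u(r\log s_1)\prod_{a\ge2}u(s_a/s_1)$. Take each scale $\sigma$, each $b\in\{1,\dots,d\}$, and all integers $l_2,\dots,l_d$ with $|l_a|\le r^2\rho+1$. Let $A$ be the map
$$s\mapsto\sigma\Big(s_1,\frac{s_2+l_2s_1}{r\rho},\dots,\frac{s_d+l_ds_1}{r\rho}\Big)^\top$$
followed by the exchange of coordinates $1$ and $b$. Set $\tau=A(1,0,\dots,0)^\top$ and $c=\tau_b^2/|\tau|^2$.

Number the cells $j=1,\dots,J$ and write $v_j(t)=v(A_j^{-1}t)$. Then $J=O((r\log n)^d)$ in case (i), and $J=O((r^2\rho)^{d-1}r\log n)$ in case (ii).

**Lemma 1** *In both cases, $\sum_jc_jv_j^2\le d$ everywhere, and $\sum_jc_jv_j^2=1+O(1/r)$ on*
$$\Omega=\{t:n^{-2d}\le|t_a|\le n^2\text{ for all }a\}.$$
*Moreover, $\tau_j^\top H\tau_j=\{1+O(1/r)\}\,t^\top Ht$ for every admissible $H$ whenever $v_j(t)\ne0$. The implied constants depend only on $d$.*

### 2.2 Single sums

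Define $E_0=1/N$ and $E_j=\int v_j^2|\varphi_n|^2$. We estimate them by the second-moment sketch of Alon et al. (1999). Let $g(x)=\int v(s)e^{\mathrm is^\top x}$. For $z\in\mathbb Z^d$, let
$$\xi(z)=\exp\Big\{2\pi\mathrm i\Big(\sum_aU_az_a+\sum_{a\le b}U_{ab}z_az_b\Big)\Big\},$$
where the $U$'s are independent uniforms on $[0,1]$, independent of the data. Form
$$Z_0=\frac1n\sum_{i=1}^n\xi(\lfloor n^3x_i\rfloor),\qquad Z_j=\frac{|\det A_j|^{1/2}}n\sum_{i=1}^n\sum_{z\in\mathbb Z^d}\xi(z)\,g(A_j^\top x_i-z). \tag{5}$$
Average $|Z_j|^2$ over $4r^2$ independent copies of $\xi$. Let $\hat E_j$ be the median of $2\lceil8\log J\rceil+1$ independent such averages. The same copies of $\xi$ serve for all $j$.

**Lemma 2** *With probability tending to one, $|\hat E_j-E_j|\le E_j/r$ for all $j=0,\dots,J$.*

Our criterion is
$$\hat S(H)=2K_H(0)\hat E_0+\sum_{j=1}^Jc_j\,\gamma_H(\tau_j)\,\hat E_j. \tag{6}$$
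Each term is a known function of $H$ times a statistic that involves neither $H$ nor $K$. Let $\hat H$ be a measurable minimizer of (6) over the admissible matrices in
$$\mathcal B_n=\{H:n^{-2}I\le H\le I\}.$$

## 3 Solution for diagonal bandwidths

**Definition 1** *A $p$-pass selector with $m$ bits reads $x_1,\dots,x_n$ in this order, $p$ times, keeping a state in $\{0,1\}^m$. The new state is any measurable function of the old state, the current observation, the time, $n$, and a random seed independent of the data. The output is any measurable function of the final state, $n$ and the seed.*

The definition charges only for choosing $H$. The estimate $\hat f_H$ is then formed from the whole sample.

**Theorem 1** *Let $d\ge1$ and use the cells (i). For every square-integrable density, under (3), $\hat H$ is asymptotically optimal among all diagonal matrices. It uses $(\log n)^{d+o(1)}$ single sums. The conclusion persists when they are rounded so as to give a one-pass selector with $(\log n)^{d+1+o(1)}$ bits.*

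If evaluations of $g$ and $\xi$ have unit cost, the sums take $n^{1+o(1)}$ operations. Sums from separate parts of a dataset can be added together.

It may be surprising that a relative error as large as $1/r$ is harmless. The criterion is of order one, whereas its relevant variation can be as small as $n^{-4/(d+4)}$. The explanation is that cells of large energy have $\gamma_H\approx-1$ for every competitive $H$, so their errors cancel in comparisons.

The statistic $\hat E_0$ is what deals with duplicates. With $n$ in place of $N$, the criterion $S(h^2I)$ tends to $-\infty$ as $h\to0$ once $n/N>2K(0)/\{2K(0)-\int K^2\}$.

## 4 General solution for bandwidth matrices

Now let $d\ge2$. For $0<\alpha\le2$, let $\mathcal F_\alpha$ be the set of densities with $\int(1+|t|^{2\alpha})|\varphi|^2<\infty$, and put
$$\theta=\theta(\alpha)=\frac{(d-1)(2-\alpha)}{2+(d+3)\alpha}.$$

### 4.1 Sufficient memory

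**Theorem 2** *Let $0<\alpha\le2$, and use the cells (ii) with $\rho=rn^{\theta/(d-1)}$. For every $f\in\mathcal F_\alpha$, under (3), $\hat H$ is asymptotically optimal among all positive definite matrices. The conclusion persists when the sums are rounded so as to give a one-pass selector with at most $n^\theta(\log n)^{3+o(1)}$ bits.*

### 4.2 Necessary memory

The factor $n^\theta$ counts the directions that the cells (ii) distinguish. The next theorem shows that no other way of processing the data avoids it.

**Theorem 3** *Let the observations be i.i.d., and let $0<\theta'<\theta(\alpha)$. Consider any selector $\tilde H$ such that, for all large $n$, either*

*(a) it makes one pass with $m\le n^{\theta'}$ bits, where $2(d-1)/(d+1)\le\alpha<2$; or*

*(b) it makes $p$ passes with $m$ bits and $pm\le n^{\theta'}$, where $d/2\le\alpha<2$.*

*Then there are $\delta>0$ and a bounded density $f\in\mathcal F_\alpha$, with all moments finite, such that*
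$$\limsup_{n\to\infty}\ \Pr\Big\{\mathrm{ISE}(\tilde H)\ge n^\delta\inf_HM(H)\Big\}=1.$$

The density does not vary with $n$, so (1) itself fails. Together, Theorems 2 and 3 give the following.

**Corollary 1** *Let $2(d-1)/(d+1)\le\alpha\le2$. Consider one-pass selectors that are asymptotically optimal among all positive definite matrices, for i.i.d. samples from every $f\in\mathcal F_\alpha$. The infimum of the $\theta'>0$ for which such a selector exists with $O(n^{\theta'})$ bits is $\theta(\alpha)$. If $\alpha\ge d/2$, the same holds for multi-pass selectors with $pm=O(n^{\theta'})$.*

The proof hides a faint oscillation $\varepsilon\cos(t^\top x)$ in a smooth density. A good $H$ must smooth very little in the direction of $t$ and much more in the others. It therefore confines $t$ to a short list. We show that producing such a list among $k$ candidates takes about $k/(n\varepsilon^2)$ bits.

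Dagan and Shamir (2018), building on Braverman et al. (2016), prove this trade-off for uncorrelated alternatives when $\varepsilon$ is below about $k^{-3}$. Our signal is much stronger, about $k^{-\alpha/d}$, so we give separate proofs. Part (b) uses their reduction from memory to communication. Part (a) truncates likelihoods in the spirit of Raz (2017) and Garg et al. (2021), at a level that follows the binary digits of the time. Recent general treatments of memory–sample trade-offs include Garg et al. (2026) and the preprint arXiv:2612.42591. We use no result from these papers.

## 5 The bivariate case

Table 1 gives the exact one-pass exponents for $d=2$. A zero means that polylogarithmic memory suffices.

Table 1: Exponent of $n$ in the memory needed for asymptotic optimality

| Smoothness $\alpha$ | $2$ | $3/2$ | $1$ | $2/3$ |
|---|---|---|---|---|
| Diagonal $H$ | 0 | 0 | 0 | 0 |
| Unconstrained $H$ | 0 | $1/19$ | $1/7$ | $1/4$ |

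Adding one parameter, the orientation, thus changes the cost from polylogarithmic to polynomial as soon as the smoothness falls below two derivatives. For $1\le\alpha<2$, a preliminary pass to orthonormalize the data does not lower the exponent, and neither do $n^{o(1)}$ further passes.

Since the classes are nested, $1/4$ remains a lower bound for $\alpha<2/3$. In dimension $d$, the corresponding bound for $\alpha<2(d-1)/(d+1)$ is $2(d-1)/(d^2+3d-2)$. We do not know the exact exponent in that range. Our results are asymptotic, and we make no claim about finite samples. Condition (3) describes duplicated records, and does not cover rounding or point masses.

# Technical appendix

The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $d,K,\alpha,\beta$ and the fixed density, but not on $n$ or $H$. We always take $n$ large.

## A Cells and sums

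### A.1 Proof of Lemma 1

In case (i), the partition property of $u$ gives $\sum_jv_j^2\le1$, with equality on $\Omega$. Within a cell, $|t_a-\tau_a|\le C|\tau_a|/r$ for every $a$. Hence, for diagonal $H$,
$$|H^{1/2}(t-\tau)|\le(C/r)\,|H^{1/2}\tau|. \tag{7}$$

In case (ii), a point $t=As$ of a cell satisfies $t-\tau=(s_1-1)\tau+w$, where $|s_1-1|\le C/r$ and $|w|\le C|\sigma|/(r\rho)\le C|\tau|/(r\rho)$. This gives (7) whenever $\mathrm{ecc}(H)\le\rho$. The last assertion of the lemma follows from (7) in both cases.

It remains to sum the weights in case (ii). By (7) with $H=I$, a cell with index $b$ that contains $t$ has weight $t_b^2/|t|^2+O(1/r)$. For each $b$, the functions $v_j^2$ with that index sum to at most one. At $t\in\Omega$ they sum to exactly one, unless $|t_a/t_b|>r$ for some $a$, in which case $t_b^2/|t|^2<r^{-2}$. Summing over $b$ finishes the proof. ∎

### A.2 Proof of Lemma 2

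The $\xi(z)$ are orthonormal. The expectation of $\xi(z_1)\overline{\xi(z_2)}\xi(z_3)\overline{\xi(z_4)}$ vanishes unless
$$z_1+z_3=z_2+z_4\quad\text{and}\quad z_1z_1^\top+z_3z_3^\top=z_2z_2^\top+z_4z_4^\top.$$
These equations force $z_1-z_3=\pm(z_2-z_4)$, hence $\{z_1,z_3\}=\{z_2,z_4\}$. Thus, for summable $F$, the variable $Z=\sum_zF(z)\xi(z)$ satisfies
$$\mathrm E|Z|^2=\sum_z|F(z)|^2,\qquad \mathrm{var}\,|Z|^2\le(\mathrm E|Z|^2)^2.$$

Condition on the data. For $j\ge1$,
$$\frac1n\sum_ig(A_j^\top x_i-z)=\int v(s)\varphi_n(A_js)e^{-\mathrm is^\top z}.$$
These are the Fourier coefficients of a smooth function supported in $(-\pi,\pi)^d$. Parseval's identity and the substitution $t=A_js$ give $\mathrm E|Z_j|^2=E_j$.

Also $\mathrm E|Z_0|^2=1/N$, unless two of the $y_i$ have the same $\lfloor n^3y_i\rfloor$. The density of $y_1-y_2$ is at most $\|f\|_2^2$, so this exception has probability $O(n^{2-3d})$.

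By Chebyshev's inequality, each average misses $E_j$ by more than $E_j/r$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $J^{-2}$. A union bound finishes the proof. ∎

## B Proofs of Theorems 1 and 2

### B.1 The risk

Write $B(H)=\int(1-\kappa_H)^2|\varphi|^2$ and $D(H)=(\det H)^{-1/2}$. Then
$$M(H)=B(H)+\frac1N\int\kappa_H^2(1-|\varphi|^2)=B(H)+\frac{\|K\|_2^2D(H)}N+O(1/N). \tag{8}$$
Integrating the lower bound in (2) over a small ball on which $|\varphi|\ge1/2$ gives
$$B(H)\ge c\min(\|H\|^2,1). \tag{9}$$
Since $\|H\|\ge D(H)^{-2/d}$, it follows that, uniformly in $H$,
$$M(H)\asymp B(H)+D(H)/N\ge cN^{-4/(d+4)}. \tag{10}$$
By (3), $n^{1/2}\le N\le n$, so $NM(H)\ge n^c$.

Taking $H=h^2I$ with $h\to0$ slowly shows that the infimum of $M$ over diagonal matrices tends to zero. Further, any $H$ with small enough $M(H)$ lies in $\mathcal B_n$. Indeed, (9) and (10) give $\|H\|\le1$ and $\det H\ge n^{-2}$. Thus the infima of $M$ over diagonal matrices and over all matrices are both attained in $\mathcal B_n$.

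### B.2 Sampling error

Put $e=\varphi_n-\varphi$, $w_i=n_i/n$ and $\zeta=n^{\beta-1/2}$. Then $\sum_i w_i^2=1/N$ and $\max_i w_i\le\zeta N^{-1/2}$.

We use the following consequence of Talagrand's inequality (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $Z$ be the norm of a sum of independent centred elements of a separable real Hilbert space, each of norm at most $U$. Let $\sigma^2$ be the supremum of the variances of the sum's inner products with unit vectors. Then, for $x\ge1$,
$$\Pr\big[|Z-\mathrm EZ|>Cx\{\sigma+(U\,\mathrm EZ)^{1/2}+U\}\big]\le2e^{-x}. \tag{11}$$

**Lemma 3** *Let $0\le\psi\le1$ and $A=\int\psi<\infty$. With probability at least $1-2\exp(-\log^2n)$,*
$$\Big|\int\psi|e|^2-\frac AN\Big|\le C(\log n)^4\,\frac{1+A^{3/4}+\zeta^{1/2}A}N,$$
*where $C$ depends only on an upper bound for $\|f\|_2$.*

**Proof.** Apply (11) to $Z=\|\psi^{1/2}e\|_2$. We have $\mathrm EZ^2=N^{-1}\int\psi(1-|\varphi|^2)$, which lies between $(A-\|f\|_2^2)/N$ and $A/N$. We can take $U=2\zeta(A/N)^{1/2}$.

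For a unit vector $a$, the function $G(y)=\int\bar a\psi^{1/2}e^{\mathrm it^\top y}$ has $\|G\|_\infty\le A^{1/2}$ and $\|G\|_2\le1$. Since
$$\int|G|^2f\le\|G\|_\infty\|G\|_2\|f\|_2, \tag{12}$$
we get $\sigma^2\le CA^{1/2}/N$.

The expression in braces in (11) is therefore at most $R=C(A^{1/4}+\zeta^{1/2}A^{1/2})N^{-1/2}$, and integrating (11) gives $\mathrm{var}\,Z\le CR^2$. Take $x=\log^2n$ and use
$$|Z^2-\mathrm EZ^2|\le(Z-\mathrm EZ)^2+2\,\mathrm EZ\,|Z-\mathrm EZ|+\mathrm{var}\,Z.\qquad∎$$

Let $q_H(t)=(1+t^\top Ht)^{-2d}$. For a pair $H,H'$, write $\bar M=M(H)+M(H')$.

**Lemma 4** *With probability tending to one, for all $H,H'\in\mathcal B_n$,*
$$|\mathrm{ISE}(H)-M(H)|\le n^{-c}M(H),\qquad \int q_H|e|^2\le CM(H),$$
$$|S(H)-S(H')-M(H)+M(H')|\le n^{-c}\bar M.$$

**Proof.** Fix $H,H'$. For $\psi\in\{\kappa_H,\kappa_H^2,q_H\}$ we have $\int\psi\le CD(H)\le CNM(H)$. Lemma 3 and $NM(H)\ge n^c$ give
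$$\Big|\int\psi\,(|e|^2-1/N)\Big|\le n^{-c}M(H). \tag{13}$$

Next let $G(y)=\mathrm{Re}\int\kappa_H(1-\kappa_{H'})\bar\varphi\,e^{\mathrm it^\top y}$. Then $\|G\|_2\le\bar M^{1/2}$ and, by Cauchy–Schwarz, $\|G\|_\infty\le CN^{1/2}\bar M$. The sum $\sum_i w_i\{G(y_i)-\mathrm EG(y_i)\}$ thus has terms bounded by $C\zeta\bar M$. By (12), its variance is at most $C\bar M^2(N\bar M)^{-1/2}$. Bernstein's inequality gives
$$\Big|\int\kappa_H(1-\kappa_{H'})\,\mathrm{Re}(\bar\varphi e)\Big|\le n^{-c}\bar M. \tag{14}$$

Both (13) and (14) fail with probability $O(\exp(-\log^2n))$. By (2) and $|e|\le2$, the two sides of each are Lipschitz on $\mathcal B_n^2$ with constant $n^C$. Also $M\ge1/n$. A union bound over a net of polynomial size therefore makes them uniform, with a smaller $c$.

The lemma now follows from (8) and the identities
$$\mathrm{ISE}(H)=B(H)-2\int\kappa_H(1-\kappa_H)\mathrm{Re}(\bar\varphi e)+\int\kappa_H^2|e|^2,$$
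$$S(H)=\mathrm{ISE}(H)-\|f\|_2^2-2\int\kappa_H(|e|^2-1/N)-2\int\kappa_H\mathrm{Re}(\bar\varphi e),$$
$$\kappa_H-\kappa_{H'}=\kappa_H(1-\kappa_{H'})-\kappa_{H'}(1-\kappa_H).\qquad∎$$

### B.3 Separation error

Work on the events of Lemmas 2 and 4, and let $H,H'\in\mathcal B_n$ be admissible. Put $\Delta=\gamma_H-\gamma_{H'}$ and
$$W=\min\{(1-\kappa_H)^2+(1-\kappa_{H'})^2,\ q_H+q_{H'}\}.$$
Since $\gamma_H=(1-\kappa_H)^2-1$ and $|\gamma_H|\le Cq_H$, we have $|\Delta|\le CW$.

If $v_j(t)\neq0$, then Lemma 1, (2) and the mean value theorem give
$$|\gamma_H(\tau_j)-\gamma_H(t)|\le(C/r)\{1-\kappa_H(t)\}^2q_H(t).$$
Hence $|\Delta(\tau_j)-\Delta(t)|\le CW(t)/r$.

Write $\hat E_j=(1+\eta_j)E_j$ with $|\eta_j|\le1/r$. Then
$$\sum_{j\ge1}c_j\Delta(\tau_j)\hat E_j=\int\tilde\Delta|\varphi_n|^2,\qquad\tilde\Delta=\sum_{j\ge1}c_j(1+\eta_j)\Delta(\tau_j)v_j^2.$$
By Lemma 1 and the preceding bounds,
$$|\tilde\Delta-\Delta|\le CW/r+CW1_{\Omega^c}.$$
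For the first term, Lemma 4 gives
$$\int W|\varphi_n|^2\le2B(H)+2B(H')+2\int(q_H+q_{H'})|e|^2\le C\bar M.$$
For the second, the part of $\Omega^c$ inside $[-n^2,n^2]^d$ has volume $O(n^{-2})$. Outside that cube, $q_H(t)\le(n/|t|)^{4d}$ has integral $O(n^{-2d})$. Finally, $K_H(0)|\hat E_0-1/N|\le CM(H)/r$.

Combining these bounds with Lemma 4 yields
$$|\hat S(H)-\hat S(H')-M(H)+M(H')|\le C\bar M/r.$$
Consequently, for every admissible $H'\in\mathcal B_n$,
$$M(\hat H)\le(1+C/r)M(H'),\qquad \mathrm{ISE}(\hat H)=\{1+O(n^{-c})\}M(\hat H). \tag{15}$$
With B.1, this proves the optimality in Theorem 1.

### B.4 Eccentricity of a nearly optimal matrix

Let $f\in\mathcal F_\alpha$. Let $H_*$ minimize $M$ over all positive definite matrices, and put
$$M_*=M(H_*),\qquad \eta=M_*^{1/\alpha}/r,\qquad H'=H_*+\eta I.$$
Since $\kappa$ decreases, the variance term in (8) is no larger at $H'$ than at $H_*$. Moreover,
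$$(\kappa_{H_*}-\kappa_{H'})^2\le C\min(\eta^2|t|^4,1)\le C\eta^\alpha|t|^{2\alpha}.$$
Therefore $B(H')^{1/2}\le B(H_*)^{1/2}+C\eta^{\alpha/2}$, and $M(H')\le(1+Cr^{-\alpha/2})M_*$. In particular, $H'\in\mathcal B_n$.

By (9) and (10), $\|H'\|\le CM_*^{1/2}$ and $D(H')\le CnM_*$. This gives two bounds:
$$\mathrm{ecc}(H')\le D(H')\|H'\|^{d/2}\le CnM_*^{(d+4)/4},$$
$$\mathrm{ecc}(H')\le(\|H'\|/\eta)^{1/2}\le Cr^{1/2}M_*^{-(2-\alpha)/(4\alpha)}.$$
Take their geometric mean, with weight $\theta/(d-1)$ on the first. The powers of $M_*$ cancel, leaving
$$\mathrm{ecc}(H')\le Cr^{1/2}n^{\theta/(d-1)}\le\rho.$$
So $H'$ is admissible, and (15) proves the optimality in Theorem 2.

### B.5 Precision and cost

There are $O(Jr^2\log J)$ sums. Derivatives of $v$ of order $l$ are $O(r^l)$, so $|g(x)|\le C_lr^l(1+|x|)^{-l}$ for every $l$. Thus $J$, $K_H(0)$ on $\mathcal B_n$, and each observation's contribution to (5) are bounded by a fixed power of $n$.

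Round the real and imaginary parts of each contribution to multiples of $n^{-C}$, with $C$ large and independent of $f$. This changes $\hat S$ by at most $n^{-2}$, uniformly on $\mathcal B_n$, and so preserves (15). Each sum then occupies $O(\log n)$ bits, which gives the stated memory bounds. By the same decay of $g$, the sum over $z$ can be cut to $n^{o(1)}$ terms with no larger error. This completes the proofs of Theorems 1 and 2. ∎

## C Finding a hidden frequency

Let $f_0$ be a bounded density whose characteristic function $\varphi_0$ vanishes outside the ball of radius $R_0$ about the origin. Fix $\omega>R_0$. Let $\lambda$ be a positive power of $n$, and let $\varepsilon$ be a negative power of $n$ with $n\varepsilon^2\to\infty$. Define
$$T=\{t\in\omega\mathbb Z^d\cap[\lambda,2\lambda]^d:\ t_1/\omega\text{ is odd}\},\qquad k=|T|\asymp\lambda^d,$$
$$\chi_t(x)=\cos(t^\top x),\qquad f_t=f_0(1+\varepsilon\chi_t).$$
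Since $\varphi_0$ vanishes on $\omega\mathbb Z^d\setminus\{0\}$, the $\chi_t$ are uncorrelated under $f_0$, with mean zero and variance $1/2$. In particular, each $f_t$ is a density.

Write $P_0$ and $P_t$ for the laws of i.i.d. samples from $f_0$ and $f_t$. Consider an algorithm as in Definition 1 whose output is a list $\mathcal L\subset T$ of at most $Q$ elements. Its average probability of success is
$$\pi=\frac1k\sum_{t\in T}P_t(t\in\mathcal L).$$

### C.1 One pass

**Lemma 5** *Let $L=\lceil\log_2(n+1)\rceil$ and $m'=m+2\log n$. If the algorithm makes one pass and $4L\varepsilon m'\le1$, then*
$$\pi\le\frac{2Q}k+\frac{48L^3m'n\varepsilon^2}k+\frac3n.$$

**Proof.** Fix the seed, and let $S_i$ be the state after $i$ observations. Put
$$a_i=1+\frac{\text{number of ones in the binary expansion of }i}{L}\in[1,2].$$
Define functions of $S_i$ by $\ell_t^0=1$ and
$$\tilde\ell_t^i=\mathrm E_0\big[\ell_t^{i-1}\{1+\varepsilon\chi_t(x_i)\}\,\big|\,S_i\big],\qquad\ell_t^i=\min(\tilde\ell_t^i,a_i).$$
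Without the minimum, this recursion gives the likelihood ratio of $S_i$. By induction, $\ell_t^i(s)P_0(S_i=s)\le P_t(S_i=s)$ for every state $s$. Also $\mathrm E_0\tilde\ell_t^i=\mathrm E_0\ell_t^{i-1}$ and $\tilde\ell_t^i\le4$. Hence
$$P_t(t\in\mathcal L)\le2P_0(t\in\mathcal L)+1-\mathrm E_0\ell_t^n\le2P_0(t\in\mathcal L)+3\sum_{i=1}^nP_0(\ell_t^i=a_i). \tag{16}$$

We next show that few indices can be at the ceiling $a_i$ simultaneously. Fix a set $I\subset T$ of $q$ elements and a number $\mu>0$ with $2\mu\varepsilon q\le1$. Put
$$\Phi_j=\mathrm E_0\exp\Big(\mu\sum_{t\in I}\ell_t^j\Big).$$
Given $S_{j-1}$, the variable $\mu\varepsilon\sum_{t\in I}\ell_t^{j-1}\chi_t(x_j)$ has mean zero, modulus at most one, and variance at most $4\mu^2\varepsilon^2q$. Use $\ell_t^j\le\tilde\ell_t^j$, Jensen's inequality, and $e^x\le1+x+x^2$ for $|x|\le1$. They give
$$\Phi_j\le\Phi_{j-1}\exp(4\mu^2\varepsilon^2q).$$

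Let $b_i$ be the largest power of two dividing $i$. Then $a_{i-b_i}=a_i-1/L$, so $\Phi_{i-b_i}\le\exp\{\mu q(a_i-1/L)\}$. Iterating from $i-b_i$ to $i$ and applying Markov's inequality,
$$P_0(\ell_t^i=a_i\text{ for all }t\in I)\le\exp(-\mu q/L+4\mu^2\varepsilon^2b_iq).$$
Choose $q=\lfloor16L^2\varepsilon^2b_im'\rfloor+1$ and $\mu=2Lm'/q$. Then $2\mu\varepsilon q=4L\varepsilon m'\le1$, and the right side is at most $e^{-m'}$.

Any state at which at least $q$ indices are at the ceiling therefore has probability at most $e^{-m'}$: take for $I$ any $q$ of those indices. There are at most $2^m$ states, so these states have total probability at most $n^{-2}$. Thus
$$\sum_{t\in T}P_0(\ell_t^i=a_i)\le16L^2\varepsilon^2b_im'+kn^{-2}.$$
Finally, $\sum_{i\le n}b_i\le nL$. Averaging (16) over $t$ and over the seed proves the lemma. ∎

### C.2 Several passes

**Lemma 6** *If the algorithm makes $p$ passes, then*
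$$\pi\le\frac Qk+C\Big\{pm\Big(\frac{n\varepsilon^2}k+n\varepsilon^4\log^3n\Big)\Big\}^{1/2}+o(1).$$

**Proof.** *Reduction to signs.* Under $P_0$, the reduction of $x_i$ modulo the period lattice dual to $\omega\mathbb Z^d$ is uniform, because its non-constant Fourier coefficients vanish. Let $\sigma_i=\pm1$ indicate the half-period in which its first coordinate lies. Let $x_i'$ be its further reduction modulo that half-period. As $t_1/\omega$ is odd,
$$\chi_t(x_i)=\sigma_iz_{it},\qquad z_{it}=\chi_t(x_i').$$
The law of $x_i'$, and that of $x_i$ given $(x_i',\sigma_i)$, are the same under $P_0$ and every $P_t$. We may therefore generate $x_i$ from $(x_i',\sigma_i)$ and independent auxiliary randomness.

Condition on that randomness, the seed and all the $x_i'$. The algorithm is now a deterministic function of independent signs. Their means are $0$ under $P_0$ and $\varepsilon z_{it}$ under $P_t$.

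*Blocks.* Cut the sample into at most $2n/b$ consecutive blocks, each of length at most $b=\lfloor(\varepsilon\log n)^{-2}\rfloor$. The vectors $z_i=(z_{it})_{t\in T}$ satisfy $|z_i|^2\le k$ and $\mathrm Ez_iz_i^\top=I/2$. For one block and $x\ge3b$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$\Pr\Big(\Big\|\sum_iz_iz_i^\top\Big\|\ge x\Big)\le k\,2^{-x/k}.$$
Outside an event of probability $o(1)$, every block thus satisfies
$$\Big\|\sum_iz_iz_i^\top\Big\|\le C(b+k\log n). \tag{17}$$
We assume this from now on.

The log-likelihood ratio of a block is $Y_t=\sum_i\log(1+\varepsilon\sigma_iz_{it})$. By Hoeffding's inequality, $|Y_t|>1$ has probability at most $2\exp(-c\log^2n)$ under both $P_0$ and $P_t$. Fix a function $\Psi:\mathbb R\to[e^{-2},e^2]$ with two bounded derivatives, equal to the exponential on $[-1,1]$. Let $\tilde P_t$ make the blocks independent, with densities
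$$\Lambda_t=\Psi(Y_t)/\mathrm E_0\Psi(Y_t)$$
relative to $P_0$. Its total variation distance from $P_t$ is $o(1)$, uniformly in $t$ and in the conditioning.

*Information in one block.* For a unit vector $(a_t)$, put $F=\sum_ta_t\Lambda_t$. Reversing $\sigma_i$ changes $F$ by
$$-2\varepsilon\sigma_i\sum_tz_{it}\frac{a_t\Psi'(Y_t)}{\mathrm E_0\Psi(Y_t)}+O(\varepsilon^2k^{1/2}).$$
By (17) and $b\varepsilon^2\le1$, the squares of these changes sum to at most $\Gamma=C\varepsilon^2(b+k\log n)$, at every sign vector.

A function of uniform signs with this property satisfies $\mathrm E_0e^{\mu(F-\mathrm E_0F)}\le e^{\mu^2\Gamma}$ for all $\mu>0$ (Boucheron et al., 2013, Section 5.2). For a nonempty event $A$ of the block, Jensen's inequality then gives
$$\mathrm E_0(F\mid A)-\mathrm E_0F\le\mu\Gamma+\mu^{-1}\log\{1/P_0(A)\}.$$
Optimizing over $\mu$ and $(a_t)$,
$$\sum_t\{\mathrm E_0(\Lambda_t\mid A)-1\}^2\le4\Gamma\log\{1/P_0(A)\}. \tag{18}$$

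*Combining the blocks.* Let $\Pi$ record the state at the end of every block in every pass. Its entropy is at most $2npm/b$, and it determines $\mathcal L$. Each value of $\Pi$ corresponds to a product event $\prod_jA_j$, where $A_j$ says that block $j$ carries its recorded entry states to its recorded exit states.

The likelihood ratio of $\Pi$ under $\tilde P_t$ is therefore $\prod_jX_{jt}$, where $X_{jt}=\mathrm E_0(\Lambda_t^{(j)}\mid A_j)=\mathrm E_0(\Lambda_t^{(j)}\mid\Pi)$. Here $\mathrm E_0X_{jt}=1$ and $X_{jt}\ge e^{-4}$. The Kullback–Leibler divergence between the laws of $\Pi$ thus satisfies
$$\mathrm{KL}(P_0^\Pi\,\|\,\tilde P_t^\Pi)=\sum_j\mathrm E_0(X_{jt}-1-\log X_{jt})\le C\sum_j\mathrm E_0(X_{jt}-1)^2.$$
By (18), its average over $t$ is at most $C\Gamma/k$ times the entropy of $\Pi$ under $P_0$. This is at most
$$Cpm\,(n\varepsilon^2/k+n\varepsilon^4\log^3n).$$
Pinsker's inequality and $\sum_tP_0(t\in\mathcal L)\le Q$ finish the proof. ∎

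## D Proof of Theorem 3

In the setting of Appendix C, take
$$a=\frac2{2+(d+3)\alpha},\qquad\varepsilon=n^{-\alpha a},\qquad\lambda=n^{a-\eta},$$
where
$$0<\eta<\min\{(\theta-\theta')/d,\ a(1-\alpha/2),\ \alpha a\}.$$
Direct calculation gives
$$n\varepsilon^2\to\infty,\qquad\frac k{n\varepsilon^2}\asymp n^{\theta-d\eta},\qquad\frac{\lambda\,\varepsilon^{-(d-1)/2}}{n}=\varepsilon^2n^{-\eta}. \tag{19}$$
The lower bound on $\alpha$ in (a) is equivalent to $\theta\le\alpha a$. That in (b) is equivalent to $\theta\le4\alpha a-1$. Hence Lemma 5 in case (a), or Lemma 6 in case (b), gives
$$\pi\to0\quad\text{whenever }Q=O(n\varepsilon^2). \tag{20}$$

In D.1 and D.2, constants may depend on $f_0$ but not on $t$. The characteristic function of $f_t$ is
$$\varphi=\varphi_0+\tfrac\varepsilon2\{\varphi_0(\cdot+t)+\varphi_0(\cdot-t)\}.$$
It is supported in three disjoint balls of radius $R_0$.

### D.1 A good matrix exists

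Let $H_t$ have the eigenvalue $h_1^2$ in the direction of $t$ and $h_2^2$ in all orthogonal directions, where
$$h_1=n^{-\eta/2}/\lambda,\qquad h_2=\varepsilon^{1/2}n^{-\eta/(4d)}.$$
The choice of $\eta$ ensures that $h_1\le h_2$. By (2), the central ball contributes at most $Ch_2^4$ to the squared bias. The other two contribute at most $C\varepsilon^2(h_1^2\lambda^2+h_2^2)^2$. By (19), $D(H_t)/n\le\varepsilon^2n^{-\eta/4}$. Under $f_t$, therefore,
$$B(H_t)+\|K\|_2^2D(H_t)/n\le C\varepsilon^2n^{-\eta/(2d)}. \tag{21}$$

### D.2 Every good matrix reveals the frequency

We claim that there are constants $c_0,C_0>0$ with the following property. With $P_t$-probability tending to one, uniformly in $t$, every $H$ with $\mathrm{ISE}(H)\le c_0\varepsilon^2$ satisfies
$$\|H\|\le C_0\varepsilon,\qquad t^\top Ht\le C_0,\qquad D(H)\le C_0n\varepsilon^2. \tag{22}$$

The integral of $|e|^2$ over the three balls has mean $O(1/n)=o(\varepsilon^2)$. With probability tending to one, it is thus at most $c_0\varepsilon^2/2$. On that event, the identity $(1-\kappa_H)\varphi=\kappa_He-(\kappa_H\varphi_n-\varphi)$ shows that every such $H$ has $B(H)\le3c_0\varepsilon^2$.

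The central ball gives $\|H\|\le C\varepsilon$, as in (9). The ball around $t$ carries the energy $\varepsilon^2\|f_0\|_2^2/4$. If $c_0$ is small, $\kappa_H$ must therefore exceed $1/2$ somewhere on it. Together with $\|H\|\le1$, this gives $t^\top Ht\le C$.

For the last bound in (22), tile the frequency domain by cubes of side $\varepsilon^{-1/4}$. Apply Lemma 3, with $N=n$, to the indicator of each cube that meets $\{s:|s|\le n\}$. With probability tending to one, the integral of $|e|^2$ over each of these cubes is at least $c/n$ times its volume.

Let
$$\mathcal E=\{s:s^\top Hs\le1,\ |s|\le n\}.$$
This symmetric convex set contains the ball of radius $c\varepsilon^{-1/2}$ about the origin. Every cube meeting $\mathcal E/2$ therefore lies in $\mathcal E$. Only $O(1)$ cubes meet the support of $\varphi$, and their total volume is $o(\mathrm{vol}\,\mathcal E)$. On the remaining cubes inside $\mathcal E$, we have $|\kappa_H\varphi_n-\varphi|\ge\kappa(1)|e|$. Hence
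$$\mathrm{ISE}(H)\ge c\,\mathrm{vol}(\mathcal E)/n,$$
so that $\mathrm{vol}\,\mathcal E\le Cn\varepsilon^2$.

If $\mathcal E$ contained a point of norm $n$, convexity would give $\mathrm{vol}\,\mathcal E\ge cn$, which is impossible. So $\mathcal E$ is the whole ellipsoid $\{s^\top Hs\le1\}$, whose volume is a constant times $D(H)$. This proves (22).

Now let $\mathcal L$ be the set of $t\in T$ for which $\tilde H$ satisfies (22). When this set is nonempty, it consists of lattice points in an ellipsoid of volume $O(n\varepsilon^2)$ that contains the unit ball. Thus $|\mathcal L|=O(n\varepsilon^2)$. By (20), for each large $n$ we can choose $t\in T$ such that
$$P_t\{\mathrm{ISE}(\tilde H)\le c_0\varepsilon^2\}=o(1). \tag{23}$$

### D.3 A single density

We superpose these perturbations at widely separated sample sizes, as is usual for lower bounds at a fixed density (see Devroye, 1983). Put $\delta=\eta/(4d)$. Start from a Schwartz density $f^{(0)}$ with compactly supported characteristic function.

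Given $f^{(l-1)}$, apply D.1 and D.2 with $f_0=f^{(l-1)}$ and a sample size $n_l>n_{l-1}$. Let $f^{(l)}=f_t$, with $t$ as in (23). This is again a bounded density with compactly supported characteristic function. The increment $f^{(l)}-f^{(l-1)}$ is $O(\varepsilon)$ in $L^1$ and $L^2$. Its Sobolev norm of order $\alpha$ is $O(\varepsilon\lambda^\alpha)=O(n_l^{-\alpha\eta})$.

Write $\varepsilon_l$ for $\varepsilon$ and $u_l$ for $c_0\varepsilon^2$ at this stage. We can take $n_l$ so large that:

- the probability in (23) is at most $1/l$;
- the right side of (21) is at most $u_ln_l^{-\delta}/16$, and $n_l^{-4}\le u_ln_l^{-\delta}/16$;
- $\varepsilon_l$ and the Sobolev norm of the increment are at most $2^{-l}$;
- for $l\ge2$, the $L^1$ and $L^2$ norms of the increment are at most $2^{-l}n_{l-1}^{-2}$.

The limit $f$ is a density in $\mathcal F_\alpha$. It satisfies $f\le f^{(0)}\prod_l(1+2^{-l})$, so it is bounded and has all moments finite. Its $L^1$ and $L^2$ distances from $f^{(l)}$ are at most $n_l^{-2}$.

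At sample size $n_l$, replacing $f^{(l)}$ by $f$ changes the law of the sample by at most $1/n_l$ in total variation. It changes $\mathrm{ISE}^{1/2}$ and $B^{1/2}$ by at most $n_l^{-2}$. Under $f$, therefore,
$$\inf_HM(H)\le\frac{u_ln_l^{-\delta}}4,\qquad\Pr\Big\{\mathrm{ISE}(\tilde H)\ge\frac{u_l}4\Big\}\ge1-\frac1l-\frac1{n_l}.$$
Letting $l\to\infty$ proves Theorem 3. ∎
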